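# Domination by proper Bayes estimators for a normal mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats estimation of a $p\times m$ normal mean matrix $\Theta$ with identity covariance under quadratic loss, and determines how much risk is lost by requiring a proper prior. It is shown that, given any estimator and any constants $\kappa>4$ and $K>0$, some proper Bayes estimator exceeds its risk by at most $\kappa/(K+\|\Theta\|^2)$ at every $\Theta$. The constant 4 is sharp whenever $mp\ge2$, and the next, logarithmic, term is also found. As an application, Stein's singular value shrinkage estimator is dominated by the Bayes estimator against a proper orthogonally invariant prior when $p\ge2$ and $m\ge p+2$. This Bayes estimator is admissible and minimax, and it keeps the singular values ordered and nonnegative. No proper Bayes improvement exists for $p=1$, and for $p\ge2$ no improvement comes from the usual zero-mean hierarchical normal priors. The priors are obtained from convex minimization problems and are not given in closed form.

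*AMS subject classifications:* primary 62C07, 62C10; secondary 62C15, 62C20, 62J07

*Keywords:* Admissibility; Complete class; Minimaxity; Proper Bayes estimator; Quadratic loss; Restricted Bayes estimation; Shrinkage estimator; Singular value decomposition

## 1. Introduction

Let $X$ be a $p\times m$ random matrix, $p\le m$, whose entries are independent and normal with unit variance and unknown means:

$$X\sim\mathcal N_{p\times m}(\Theta,I_p\otimes I_m).\tag{1.1}$$

Write $\langle A,B\rangle=\operatorname{tr}AB^t$ and $\|A\|^2=\langle A,A\rangle$. An estimator $\delta$ of $\Theta$ is evaluated by its risk

$$R(\delta,\Theta)=E_\Theta\|\delta(X)-\Theta\|^2.\tag{1.2}$$

Throughout, $n=mp$ and $Z=X-\Theta$, and the space of $p\times m$ matrices is identified with $\mathbb R^n$.

The problem is invariant under $X\to PXQ$ and $\Theta\to P\Theta Q$ for orthogonal $P$ and $Q$. Let $X=ULV^t$ be the singular value decomposition, with $L=\operatorname{diag}(l_1,\dots,l_p)$ and $l_1>\dots>l_p>0$. An equivariant estimator has the form $U\operatorname{diag}(\psi_1(L),\dots,\psi_p(L))V^t$. It is called order-preserving and nonnegative if $\psi_1\ge\dots\ge\psi_p\ge0$.

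For $m\ge p+2$, Efron and Morris [7] improved upon $X$ by the estimator $\delta^{EM}$ with $\psi_i=l_i-(m-p-1)/l_i$. Stein [18] improved upon $\delta^{EM}$ in turn, for $p\geq2$, by the estimator $\delta^{ST}$ with

$$\psi_i=l_i-d_i/l_i,\qquad d_i=m+p-2i-1.\tag{1.3}$$

Both reduce to the James–Stein estimator when $p=1$.

Tsukuma [21] showed that $\delta^{ST}$ is dominated by its order-preserving, positive-part modifications, and also by additional shrinkage along $X$. He further showed that Bayes estimators against orthogonally invariant priors are always order-preserving and nonnegative. However, his improved estimators are not Bayes, and his hierarchical Bayes estimators are not shown to dominate $\delta^{ST}$. This raises the question whether a proper Bayes estimator, which is automatically admissible, can dominate $\delta^{ST}$.

Earlier work leaves the question open. The complete class theorems of Wald [22] and Brown [6] provide an admissible improvement which is a limit of Bayes estimators, but its prior may have infinite mass. Kubokawa's [11] Bayes improvement upon the James–Stein estimator uses an improper prior. Strawderman [19] found proper Bayes estimators dominating $X$ when $n\ge5$, and see Bhagwat et al. [4] for a recent development. For matrices, Berger et al. [3] studied admissibility of hierarchical priors, and Matsuda and Komaki [15] proved minimaxity for an improper singular value shrinkage prior. Matsuda et al. [16] obtained asymptotic improvements upon the latter.

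This paper answers the question through a result that applies to all estimators. Let $\delta^\pi$ denote the posterior mean against $\pi$. Section 2 shows that, for every estimator $\delta_0$ and all $\kappa>4$ and $K>0$, there is a proper prior $\pi$ with

$$R(\delta^\pi,\Theta)\le R(\delta_0,\Theta)+\frac{\kappa}{K+\|\Theta\|^2}\qquad\text{for all }\Theta.\tag{1.4}$$

The assertion is false for $\kappa=4$ in every dimension $n\ge2$. If the prior must have a finite $k$-th moment, the critical constant becomes $(k+2)^2$. Strawderman's threshold $n\ge5$ is a special case, because the James–Stein estimator gains about $(n-2)^2/\|\Theta\|^2$ over $X$, and this exceeds $4/\|\Theta\|^2$ from $n=5$ on.

Section 3 turns (1.4) into criteria for exact domination. For $m\ge p+2$, it is proved that $\delta^{ST}$ is dominated by a proper Bayes estimator if and only if $p\ge2$. When $p\ge2$, the estimator $\delta^{ST}-cX/\|X\|^2$ is so dominated if and only if $|c-2(p-1)|\ge2$. We also show that, for $p\ge2$, no choice of hyperprior in the hierarchical model of [21] yields an improvement upon $\delta^{ST}$.

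## 2. Bayes procedure for attaining a given risk function

### 2.1. Existence of proper priors

Let $\varphi$ be the standard normal density on $\mathbb R^n$. For a nonzero finite measure $\pi$, put

$$h_\pi(x)=\int\varphi(x-\Theta)\,\pi(d\Theta),\qquad \delta^\pi(x)=x+\nabla\log h_\pi(x),\qquad r(\pi)=\int R(\delta^\pi,\Theta)\,\pi(d\Theta).$$

Then $\delta^\pi$ is the posterior mean, and it is unchanged when $\pi$ is normalized. Since $r(\pi)\le n\,\pi(\mathbb R^n)<\infty$, it is the unique Bayes estimator up to null sets and is admissible.

**Theorem 2.1.** *Let $k\ge0$, and let $s$ be a positive continuous function on $\mathbb R^n$ such that*

$$\liminf_{\|\Theta\|\to\infty}\Big\{\|\Theta\|\sqrt{s(\Theta)}-(k+2)\Big\}\log\|\Theta\|>1.\tag{2.1}$$

*Then, for every estimator $\delta_0$, there is a proper prior $\pi$ with $\int\|\Theta\|^k\,\pi(d\Theta)<\infty$ and*

$$R(\delta^\pi,\Theta)\le R(\delta_0,\Theta)+s(\Theta)\qquad\text{for all }\Theta.$$

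*If $\delta_0$ is equivariant, then $\pi$ can be taken orthogonally invariant.*

The case $k=0$ contains (1.4).

The proof minimizes the risk at the origin subject to a risk bound on a large ball. This is the restricted Bayes method of Hodges and Lehmann [9]; see also Berger [2], Bickel [5] and, for its use in dominating a given estimator, Kempthorne [10]. The difficulty is that the mass of the resulting prior could diverge as the ball grows. We exclude this by a weighted risk inequality, suggested by Agmon's [1] decay estimates for elliptic equations.

Define

$$\rho(x)=(9+\|x\|^2)^{1/2},\qquad\lambda=\log\rho,\qquad\omega=\rho^{k+2}\lambda,\qquad v=\|\nabla\omega\|^2/\omega.$$

Then $\lambda>1$ and $\nabla\log\omega=(k+2+1/\lambda)\,x/\rho^2$. Differentiation gives

$$v\le\rho^k\lambda\,(k+2+1/\lambda)^2,\qquad\|\nabla v\|\le C\rho^{k-1}\lambda,\qquad\|\nabla^2\omega\|\le C\rho^k\lambda.\tag{2.2}$$

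Also $\rho(x+z)\le\rho(x)(1+\|z\|)$. Hence, for real $a$ and $b\ge0$,

$$(\rho^a\lambda^b)(x+z)\le(\rho^a\lambda^b)(x)\,(1+\|z\|)^{|a|+b}.\tag{2.3}$$

**Lemma 2.1.** *Suppose that $\|\delta_1(x)-x\|\le M\lambda(x)$ for all $x$. Let $\pi$ be a nonzero finite measure with compact support, and put $G(\Theta)=R(\delta_1,\Theta)-R(\delta^\pi,\Theta)$. Then*

$$\int\big\{\omega G+\langle\nabla\omega,\nabla G\rangle\big\}\,d\pi\ \ge\ -\int\big(v+C\rho^{k-1}\lambda^3\big)\,d\pi,\tag{2.4}$$

*where $C$ depends only on $n$, $k$ and $M$.*

**Proof.** Let $\mathbb E$ denote integration against $\pi(d\Theta)\varphi(x-\Theta)\,dx$. Put $\xi=\delta_1(X)-\delta^\pi(X)$ and

$$W=\|\delta_1-\Theta\|^2-\|\delta^\pi-\Theta\|^2=\|\xi\|^2+2\langle\xi,\delta^\pi-\Theta\rangle.$$

Both estimators grow at most linearly, so $G=E_\Theta W$ is smooth and $\nabla G=E_\Theta[ZW-2\xi]$. The left-hand side of (2.4) therefore equals

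$$I=\mathbb E\Big[\big\{\omega(\Theta)+\langle\nabla\omega(\Theta),Z\rangle\big\}W-2\langle\nabla\omega(\Theta),\xi\rangle\Big].$$

The factor in braces is the first-order Taylor approximation to $\omega(X)$. By (2.2) and (2.3),

$$\big|\omega(X)-\omega(\Theta)-\langle\nabla\omega(\Theta),Z\rangle\big|+\|\nabla\omega(X)-\nabla\omega(\Theta)\|\le C\,\frac{\omega(X)}{\rho(X)^2}\,(1+\|Z\|)^{k+3}.$$

Since $\delta^\pi$ is the posterior mean,

$$\mathbb E[\omega(X)W]=\mathbb E[\omega(X)\|\xi\|^2].$$

Let $\bar Z=X-\delta^\pi(X)$, which is the posterior mean of $Z$. Then

$$|W|\le\|\xi\|\big(M\lambda(X)+2\|Z\|+\|\bar Z\|\big).$$

Put $T=C(1+\|Z\|+\|\bar Z\|)^{k+4}$ with $C\ge1$ large enough. With $\omega,\rho,\lambda$ and $v$ evaluated at $X$, the last three displays give

$$\begin{aligned}
I&\ge\mathbb E\Big[\omega\Big\{\|\xi\|^2-2\|\xi\|\big(\|\nabla\log\omega\|+\lambda T\rho^{-2}\big)\Big\}\Big]\\
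&\ge-\mathbb E\Big[\omega\big(\|\nabla\log\omega\|+\lambda T\rho^{-2}\big)^2\Big]\\
&\ge-\mathbb E\big[v+C\rho^{k-1}\lambda^3T^2\big].
\end{aligned}$$

The last step uses $\|\nabla\log\omega\|\le(k+3)/\rho$.

By Jensen's inequality conditionally on $X$, the factor $T^2$ may be replaced by $C(1+\|Z\|)^{2k+8}$. Finally, (2.2) and (2.3) yield

$$E_\Theta\big[v(X)+C(\rho^{k-1}\lambda^3)(X)(1+\|Z\|)^{2k+8}\big]\le v(\Theta)+C'(\rho^{k-1}\lambda^3)(\Theta).$$

Integrating against $\pi$ proves (2.4). ■

**Proof of Theorem 2.1.** *Step 1: reduction.* Choose $\gamma>1$ smaller than the left-hand side of (2.1). There is a smooth, positive, radial function $s_0$ such that

$$s_0=\rho^{-2}\big\{(k+2)^2+2\gamma(k+2)/\lambda\big\}\quad\text{outside some ball},\tag{2.5}$$

and $s-s_0\ge\alpha\rho^{-3}$ everywhere, for some $\alpha>0$. Indeed, by (2.1) the right-hand side of (2.5) has the latter property outside a ball. It suffices to multiply it by a smooth radial factor with values in $(0,1]$ which is small on that ball and equals one far away.

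For $M\ge2$, define $\delta_1(x)=\delta_0(x)$ if $\|\delta_0(x)-x\|\le M\lambda(x)$, and $\delta_1(x)=x$ otherwise. The loss of $\delta_1$ can exceed that of $\delta_0$ only if $\|Z\|>M\lambda(X)/2$, and then by at most $\|Z\|^2$. On this event $\|Z\|>M/2$ and $\rho(\Theta)\le(1+\|Z\|)e^{\|Z\|}$. Hence

$$R(\delta_1,\Theta)\le R(\delta_0,\Theta)+\rho(\Theta)^{-3}E\big[\|Z\|^2(1+\|Z\|)^3e^{3\|Z\|};\ \|Z\|>M/2\big].$$

Fix $M$ so large that the last expectation is at most $\alpha$, and put $\bar R=R(\delta_1,\cdot)+s_0$. It is enough to find $\pi$ with $R(\delta^\pi,\cdot)\le\bar R$.

*Step 2: the problem on a ball.* Let $B_j=\{\|\Theta\|\le j\}$, and let $\pi_0$ be the unit mass at the origin. Consider minimizing the convex functional

$$J(\pi)=\int\bar R\,d\pi-r(\pi)\tag{2.6}$$

over $\pi=\pi_0+\nu$, where $\nu$ is a finite nonnegative measure on $B_j$.

Here $r(\pi)$ is the infimum of the weakly continuous functionals $\int R(\delta,\cdot)\,d\pi$ over estimators $\delta$ with values in $B_j$. Thus $J$ is weakly lower semicontinuous. Moreover $J(\pi)\ge\int s_0\,d\pi$, so its sublevel sets have bounded mass and are weakly compact. A minimizer $\pi_j=\pi_0+\nu_j$ therefore exists. Since $J(\pi_j)\le J(\pi_0)=\bar R(0)$, we have

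$$\int\rho^{-2}\,d\pi_j\le C.\tag{2.7}$$

Here and below, constants do not depend on $j$.

If $\delta_0$ is equivariant, then $\bar R$ is invariant. Averaging $\pi_j$ over the group does not decrease $r$, so in this case we take $\pi_j$ invariant.

Put $H=\bar R-R(\delta^{\pi_j},\cdot)$. Let $\tau$ be either $-\nu_j$ or the unit mass at a point of $B_j$. For $0<t<1$, let $\delta_t$ be the Bayes estimator against $\pi_j+t\tau$. Then $r(\pi_j+t\tau)\ge r(\pi_j)+t\int R(\delta_t,\cdot)\,d\tau$, and so

$$0\le\frac{J(\pi_j+t\tau)-J(\pi_j)}{t}\le\int\{\bar R-R(\delta_t,\cdot)\}\,d\tau.$$

As $t\to0$, $\delta_t\to\delta^{\pi_j}$ pointwise and boundedly, which gives $\int H\,d\tau\ge0$. It follows that

$$H\ge0\ \text{ on }B_j,\qquad H=0\ \text{ on the support of }\nu_j.\tag{2.8}$$

*Step 3: a bound uniform in $j$.* If $\Theta$ lies in the support of $\nu_j$, then $H(t\Theta)\ge H(\Theta)$ for $0\le t\le1$. Hence $\langle\Theta,\nabla H(\Theta)\rangle\le0$. Since $\nabla\omega(\Theta)$ is a positive multiple of $\Theta$,

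$$\int\big\{\omega H+\langle\nabla\omega,\nabla H\rangle\big\}\,d\pi_j\le\omega(0)H(0)\le\omega(0)\bar R(0).$$

In the notation of Lemma 2.1, $H=G+s_0$. That lemma gives

$$\int\big\{\omega s_0-v+\langle\nabla\omega,\nabla s_0\rangle-C\rho^{k-1}\lambda^3\big\}\,d\pi_j\le\omega(0)\bar R(0).\tag{2.9}$$

Outside a ball, (2.2) and (2.5) imply

$$\omega s_0-v\ge\rho^k\{2(\gamma-1)(k+2)-1/\lambda\},$$

while the other two terms of the integrand are $o(\rho^k)$. Thus the integrand of (2.9) is everywhere at least $(\gamma-1)\rho^k-C\rho^{-2}$. Together with (2.7), this proves

$$\sup_j\int\rho^k\,d\pi_j<\infty.\tag{2.10}$$

*Step 4: passage to the limit.* By (2.10), a subsequence of $\nu_j$ converges vaguely to a measure $\nu$, and $\pi=\pi_0+\nu$ satisfies $\int\rho^k\,d\pi<\infty$. The masses are bounded, and $\varphi(x-\cdot)$ and its gradient vanish at infinity. Hence $h_{\pi_j}\to h_\pi>0$ and $\nabla h_{\pi_j}\to\nabla h_\pi$ pointwise along the subsequence, so that $\delta^{\pi_j}\to\delta^\pi$.

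Fatou's lemma and (2.8) now give $R(\delta^\pi,\cdot)\le\bar R$. The limit $\pi$ is invariant if all $\pi_j$ are. Normalizing $\pi$ completes the proof. ■

The construction singles out one estimator. Suppose that $R(\delta,\cdot)\le\bar R$. By (2.8) and the Bayes property of $\delta^{\pi_j}$, we have $R(\delta,0)\ge R(\delta^{\pi_j},0)$. By Fatou's lemma, $\delta^\pi$ therefore minimizes the risk at the origin subject to the bound $\bar R$. This minimizer is unique by strict convexity of the loss, so the whole sequence $\delta^{\pi_j}$ converges to it.

The proof also applies when the parameter is restricted to a closed set that is star-shaped about the origin, such as the matrices of rank at most a given number. One replaces $B_j$ by its intersection with that set, and the prior is then supported on the set.

### 2.2. Sharpness of the condition

The lower bound uses the information inequality method of Stein [17]. Related necessary conditions are given in [6,13,20].

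Let $S$ be the unit sphere of $\mathbb R^n$, with surface measure $du$, gradient $\nabla_S$ and Laplacian $\Delta_S$.

**Lemma 2.2.** *Let $n\ge2$ and $k\ge0$, and let $\pi$ be a proper prior with finite $k$-th moment. For a Lipschitz function $\chi$ on $S$ with $\int\chi^2du=1$, put*

$$q(t)=(n-2)^2+4\int\|\nabla_S\chi\|^2du+e^{2t}\int\{R(\delta^\pi,e^tu)-n\}\chi^2(u)\,du.$$

*Then there are arbitrarily large $t$ with $q(t)>(k+2+1/t)^2+2/t^2$.*

**Proof.** Write $h=h_\pi$. We have $c_0e^{-\|x\|^2}\le h(x)\le\varphi(0)$ for some $c_0>0$. Jensen's inequality for the posterior distribution gives $\|\nabla\log h\|^2\le2\log\{\varphi(0)/h\}$. Thus $B(\Theta)=E_\Theta\log h(X)$ is smooth, with

$$\nabla B=E_\Theta\nabla\log h(X),\qquad\Delta B=E_\Theta\langle Z,\nabla\log h(X)\rangle.$$

Two further applications of Jensen's inequality yield

$$R(\delta^\pi,\cdot)\ge n+2\Delta B+\|\nabla B\|^2,\qquad\int\|\Theta\|^ke^{B}\,d\Theta\le\int\|\Theta\|^k(\varphi*h)\,d\Theta<\infty.\tag{2.11}$$

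Put $\beta(t)=\int B(e^tu)\chi^2du$ and $y=\beta'+n-2$. Integration by parts on $S$ and completion of the square show that

$$\int\big(2\Delta_SB+\|\nabla_SB\|^2\big)\chi^2du\ge-4\int\|\nabla_S\chi\|^2du.$$

Write the first inequality of (2.11) in polar coordinates, integrate it against $\chi^2$, and apply the Cauchy–Schwarz inequality to the radial derivative. The result is $2y'+y^2\le q$.

Suppose that the assertion fails for all $t\ge t_0$. Put $a=k+2+1/t$ and $z=y+a$. Then, for $t\ge t_0$,

$$2z'\le a^2-y^2=z(2a-z).$$

If $z$ were negative at some $t\ge t_0$, it would stay negative and satisfy $2z'\le-z^2$. It would then tend to $-\infty$ in finite time, which is impossible.

Hence $z\ge0$, that is, $\beta'\ge-(n+k)-1/t$. By Jensen's inequality, for some $c_1>0$,

$$\int e^{B(e^tu)}du\ge\frac{e^{\beta(t)}}{\max\chi^2}\ge\frac{c_1}{t}\,e^{-(n+k)t}\qquad(t\ge t_0).$$

This makes $\int\|\Theta\|^ke^B\,d\Theta$ infinite, contrary to (2.11). ■

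Let $\delta^{JS}=\{1-(n-2)/\|X\|^2\}X$. The next theorem shows that neither of the constants $k+2$ and $1$ in (2.1) can be lowered.

**Theorem 2.2.** *Let $n\ge2$ and $k\ge0$. No proper prior with finite $k$-th moment satisfies*

$$R(\delta^\pi,\Theta)\le R(\delta^{JS},\Theta)+\frac{(k+2+1/\log\|\Theta\|)^2}{\|\Theta\|^2}\qquad\text{for all large }\|\Theta\|.$$

**Proof.** We have $R(\delta^{JS},\Theta)\le n-(n-2)^2/(n+\|\Theta\|^2)$. With constant $\chi$, the displayed inequality would give $q(t)\le(k+2+1/t)^2+n^3e^{-2t}$ for all large $t$. This contradicts Lemma 2.2. ■

## 3. Improvement upon shrinkage estimators

### 3.1. General results

We say that $\delta$ *strictly dominates* $\delta_0$ if its risk is smaller at every $\Theta$.

Let $n\ge3$, and let $\delta_0$ have finite risk. Expanding the loss and using $E[\langle Z,X\rangle/\|X\|^2]=(n-2)E\|X\|^{-2}$, we obtain

$$R(\delta_0,\Theta)-R\Big(\delta_0-\frac{cX}{\|X\|^2},\Theta\Big)=E_\Theta\Big[\frac{2c\{n-2-\langle X,X-\delta_0\rangle\}-c^2}{\|X\|^2}\Big].\tag{3.1}$$

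This additional shrinkage goes back to Efron and Morris [8]. Proposition 3.2 of [21] uses it to improve upon equivariant estimators satisfying $\langle X,X-\delta_0\rangle\le n-D$ with $D>2$. When $D>4$, the improvement can be made proper Bayes.

**Corollary 3.1.** *Let $n\ge3$. Suppose that $\delta_0$ has finite risk and $\langle X,X-\delta_0\rangle\le n-D$ almost everywhere, where $D>4$. For each $0\le k<D-4$, $\delta_0$ is strictly dominated by the Bayes estimator against a proper prior with finite $k$-th moment. The prior can be taken orthogonally invariant if $\delta_0$ is equivariant.*

**Proof.** By (3.1) and Jensen's inequality, the estimator $\delta_0-(D-2)X/\|X\|^2$ improves upon $\delta_0$ by at least $(D-2)^2/(n+\|\Theta\|^2)$. Apply Theorem 2.1 to this estimator with $s=\kappa/(n+\|\Theta\|^2)$, where $(k+2)^2<\kappa<(D-2)^2$. ■

Some examples follow. All but the first assume $m\ge p+2$.

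| Estimator | $D$ | Corollary 3.1 applies when |
|---|---|---|
| $X$ | $mp$ | $mp\ge5$ |
| $\delta^{EM}$ and its positive part | $p(p+1)$ | $p\ge2$ |
| The generalized Bayes estimator of [15] | $p(p+1)$ | $p\ge2$ |
| $\delta^{ST}$ and its positive-part, rearranged and isotonized versions in [21] | $2p$ | $p\ge3$ |

The modified versions inherit the value of $D$, because the modifications do not decrease $\langle X,\delta_0\rangle=\sum_il_i\psi_i$. The prior of [15] is superharmonic and homogeneous of degree $-p(m-p-1)$. Its marginal $h$ therefore satisfies $-\langle x,\nabla\log h\rangle=p(m-p-1)+\Delta h/h\le p(m-p-1)$.

Many shrinkage estimators have an unbiased risk estimate of the form

$$R(\delta_0,\Theta)=n-E_\Theta\Gamma(X),\qquad\Gamma(tx)=t^{-2}\Gamma(x)\quad(t>0).\tag{3.2}$$

Assume that $\Gamma$ is integrable, bounded below and almost everywhere continuous on $S$. Define

$$\mu(\Gamma)=(n-2)^2+\inf_\chi\int\big(4\|\nabla_S\chi\|^2-\Gamma\chi^2\big)\,du,$$

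where the infimum is over Lipschitz $\chi$ with $\int\chi^2du=1$. Eigenvalue problems of this kind also arise in second-order minimax theory [12].

**Theorem 3.1.** *Let $n\ge3$, and let $\delta_0$ satisfy (3.2) with $\Gamma$ as above.*

*(i) If $\mu(\Gamma)>4$, then a proper Bayes estimator strictly dominates $\delta_0$.*

*(ii) If $\mu(\Gamma)<4$, then no proper Bayes estimator has risk at most $R(\delta_0,\Theta)$ for all large $\|\Theta\|$.*

**Proof.** (i) Write $\mu=\mu(\Gamma)$ and $R^*(\Theta)=R(\delta_0,\Theta)-\mu E_\Theta\|X\|^{-2}$. Let $\pi$ be a finitely supported probability measure, and put $g=\sqrt{h_\pi}$. Brown's identity [6] states that $r(\pi)=n-4\int\|\nabla g\|^2dx$.

Hardy's inequality bounds the radial part of $4\int\|\nabla g\|^2dx$ below by $(n-2)^2\int g^2\|x\|^{-2}dx$. Applying the definition of $\mu$ to the angular part on each sphere, we obtain

$$r(\pi)\le n-\int\big(\Gamma+\mu\|x\|^{-2}\big)h_\pi\,dx=\int R^*d\pi.\tag{3.3}$$

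For $\Theta\in\mathbb R^n$ and $\epsilon>0$, consider the set of $\delta\in L^2(\varphi)$ with $R(\delta,\Theta)\le R^*(\Theta)+\epsilon$. It is convex and, by Fatou's lemma, closed, so it is weakly closed. For $\Theta=0$ it is weakly compact.

Any finitely many of these sets intersect. Otherwise the separating hyperplane theorem, applied to the risk vectors at the points involved and the origin, would give a prior violating (3.3). Hence some estimator has risk at most $R^*$ everywhere. Apply Theorem 2.1 to it with $s=\kappa/(n+\|\Theta\|^2)$, where $4<\kappa<\mu$.

(ii) Choose $\chi$ for which the expression defining $\mu(\Gamma)$ is less than 4. By homogeneity,

$$e^{2t}\{n-R(\delta_0,e^tu)\}=E\,\Gamma(u+e^{-t}Z).$$

For some $C$, the function $\Gamma(x)+C\|x\|^{-2}$ is nonnegative. Also $E\|u+e^{-t}Z\|^{-2}\to1$ uniformly in $u\in S$. Fatou's lemma therefore gives

$$\liminf_{t\to\infty}e^{2t}\int\{n-R(\delta_0,e^tu)\}\chi^2du\ge\int\Gamma\chi^2du.$$

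A proper Bayes estimator with the stated risk bound would have $\limsup_{t\to\infty}q(t)<4$. This contradicts Lemma 2.2 with $k=0$. ■

### 3.2. The Stein estimator

Let $m\ge p+2$, and consider the family studied in [21],

$$\delta^{ST}_c=\delta^{ST}-cX/\|X\|^2.$$

By (3.1), its best member has $c=2(p-1)$. Theorem 3.1 does not decide the boundary case $\mu(\Gamma)=4$, to which $\delta^{ST}$ itself belongs when $p=2$. The logarithmic term in Theorem 2.1 settles this case for the present family when $p\ge2$. The proofs are given in the next subsection.

**Theorem 3.2.** *Let $m\ge p+2$, and let $c$ be real.*

*(i) If $p\ge2$ and $|c-2(p-1)|\ge2$, then $\delta^{ST}_c$ is strictly dominated by the Bayes estimator against a proper orthogonally invariant prior.*

*(ii) If $p\ge1$ and $|c-2(p-1)|<2$, then no proper Bayes estimator has risk at most that of $\delta^{ST}_c$ everywhere.*

By Lemma 2.1 of [21], a Bayes estimator against an orthogonally invariant prior is equivariant, order-preserving and nonnegative. Taking $c=0$ thus answers the question raised in Section 1.

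**Corollary 3.2.** *Let $m\ge p+2$. Then $\delta^{ST}$ is dominated by a proper Bayes estimator if and only if $p\ge2$. In that case there is an admissible, minimax, order-preserving and nonnegative proper Bayes estimator which strictly dominates $\delta^{ST}$, $\delta^{EM}$ and $X$.*

The required prior lies outside the customary hierarchical class. In [21],

$$\Theta\mid\Lambda\sim\mathcal N_{p\times m}\big(0,(\Lambda^{-1}-I_p)\otimes I_m\big).\tag{3.4}$$

**Proposition 3.1.** *Let $p\ge2$ and $m\ge p+2$. Take any hyperprior on $\{0<\Lambda\le I_p\}$ in (3.4), proper or improper, for which the marginal density of $X$ is everywhere finite. The resulting generalized Bayes estimator does not dominate $\delta^{ST}_c$ for any $c$.*

### 3.3. Proofs

Put $f_i=l_i^2$, and let $u_i$ and $v_i$ be the columns of $U$ and $V$. Write $a_i=u_i^t\Theta v_i$. We use three known facts.

First, the conditional density of $L$ given $(U,V)$ is proportional to

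$$\exp\Big(-\frac12\sum_il_i^2+\sum_il_ia_i\Big)\mathcal J(L),\qquad\mathcal J(L)=\prod_il_i^{m-p}\prod_{i<j}(f_i-f_j),\tag{3.5}$$

where $\mathcal J$ is the Jacobian of the singular value decomposition.

Second, $E_\Theta[a_p\mid L]\ge0$ by Lemma 3.1 of [21].

Third, Stein's risk formula ([18]; Lemma 2.2 of [21]) shows that $\delta^{ST}$ satisfies (3.2) with

$$\begin{aligned}
\Gamma_0&=\sum_i\frac{2(m-p-1)d_i-d_i^2}{f_i}+4\sum_{i<j}\frac{d_i-d_j}{f_i-f_j}\\
&=\sum_i\frac{(m-p-1)^2+4(p-i)}{f_i}+8\sum_{i<j}\frac{(j-i)f_j}{f_i(f_i-f_j)}.
\end{aligned}\tag{3.6}$$

This function is nonnegative, and it is integrable on $S$ because $m\ge p+2$.

Put $c_*=2(p-1)$. Since $\sum_id_i=n-2p$, identity (3.1) shows that $\delta^{ST}_c$ satisfies (3.2) with

$$\Gamma_c=\Gamma_0+\{c_*^2-(c-c_*)^2\}\|X\|^{-2}.\tag{3.7}$$

**Proof of Theorem 3.2(i).** We first shrink the smallest singular value slightly less than $\delta^{ST}$ does. A logarithmic correction of the James–Stein estimator appears in Maruyama and Takemura [14]. Define

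$$y(l)=\begin{cases}4l^2/11,&l<1/2,\\ 2/\{22+\log(2l)\},&l\ge1/2,\end{cases}\qquad b(l)=\begin{cases}1/2,&l<1/2,\\ y(l),&l\ge1/2.\end{cases}$$

Then $y$ is continuous and $0\le y\le b$. Put

$$\delta'=\delta^{ST}+\frac{b(l_p)}{l_p}\,u_pv_p^t.$$

With $l=l_p$, the risk difference is

$$R(\delta',\Theta)-R(\delta^{ST},\Theta)=E\Big[\frac{b^2}{l^2}+\frac{2b}{l}\Big(l-\frac{d_p}{l}-a_p\Big)\Big].$$

Integrate by parts in $l\in(0,l_{p-1})$ against (3.5). The boundary terms vanish, and $d_p=m-p-1$, so

$$E\Big[\frac yl(l-a_p)\Big]=E\Big[\frac{y'}{l}+\frac{d_p\,y}{l^2}-\sum_{i<p}\frac{2y}{f_i-f_p}\Big]\le E\Big[\frac{y'}l+\frac{d_p\,y}{l^2}\Big].$$

Also $E[(b-y)a_p/l]\ge0$. Therefore

$$R(\delta',\Theta)-R(\delta^{ST},\Theta)\le E\big[l^{-2}\{b^2+2ly'-2(b-y)(d_p-l^2)\}\big].$$

For $l>1/2$, the expression in braces is $y^2+2ly'=0$. For $l<1/2$, we have $2ly'\le4/11$, $b-y\ge9/22$ and $d_p-l^2\ge3/4$. The expression is then at most $1/4+4/11-27/44=0$. Hence $R(\delta',\Theta)\le R(\delta^{ST},\Theta)$.

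Now put $\delta''=\delta'-c_*X/\|X\|^2$. Since $\langle X,X-\delta'\rangle=n-2p-b(l_p)$, it follows from (3.1) and (3.7) that

$$R(\delta^{ST}_c,\Theta)-R(\delta'',\Theta)\ge E\Big[\frac{(c-c_*)^2+2c_*b(l_p)}{\|X\|^2}\Big].$$

Here $(c-c_*)^2\ge4$, $c_*\ge2$ and $b(l_p)\ge2/\{23+\frac12\log(1+\|X\|^2)\}$. For $A>0$, define

$$F_A(t)=\frac1t\Big\{4+\frac{A}{23+\frac12\log(1+t)}\Big\}\qquad(t>0).$$

This function is convex, being a product of positive, decreasing, convex functions. Jensen's inequality gives

$$R(\delta^{ST}_c,\Theta)-R(\delta'',\Theta)\ge E\,F_8(\|X\|^2)\ge F_8(n+\|\Theta\|^2).$$

For $s(\Theta)=F_6(n+\|\Theta\|^2)$ and $k=0$, the left-hand side of (2.1) equals $3/2$. Apply Theorem 2.1 to the equivariant estimator $\delta''$ with this $s$. Since $F_6<F_8$, the resulting Bayes estimator strictly dominates $\delta^{ST}_c$. ■

**Proof of Theorem 3.2(ii).** By (3.7), $\mu(\Gamma_c)=\mu(\Gamma_0)-c_*^2+(c-c_*)^2$. In view of Theorem 3.1(ii), it suffices to prove $\mu(\Gamma_0)\le c_*^2$. For $p=1$ this follows by taking $\chi$ constant, so assume $p\ge2$.

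Put $w=\prod_il_i^{-d_i/2}$. Then $\delta^{ST}=X+2\nabla\log w$, and (3.6) is the expression for $-4\Delta w/w$ wherever the singular values are positive and distinct. As $w$ is homogeneous of degree $-(n-2p)/2$, its restriction to $S$ satisfies

$$-4\Delta_Sw=\{\Gamma_0-(n-2)^2+c_*^2\}\,w.\tag{3.8}$$

For small $\epsilon>0$, define $\zeta$ to be 0 when $l_p\le\epsilon^2$, to be 1 when $l_p\ge\epsilon$, and to be $\log(l_p/\epsilon^2)/\log(1/\epsilon)$ in between. Then $\chi=w\zeta$ is Lipschitz on $S$.

Multiply (3.8) by $w\zeta^2$ and integrate by parts in the singular values. The boundary terms at $l_i=l_{i+1}$ vanish because $\mathcal J$ does. We obtain

$$(n-2)^2\int\chi^2du+\int\big(4\|\nabla_S\chi\|^2-\Gamma_0\chi^2\big)du=c_*^2\int\chi^2du+4\int w^2\|\nabla_S\zeta\|^2du.$$

Since $\mathcal J\le\prod_il_i^{d_i+1}$, we have $w^2\mathcal J\le l_p$ on $S$. Hence

$$\int w^2\|\nabla_S\zeta\|^2du\le\frac{C}{\log^2(1/\epsilon)}\int_{\epsilon^2}^{\epsilon}\frac{dl}{l}=\frac{C}{\log(1/\epsilon)}.$$

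As $\epsilon\to0$, this tends to zero while $\int\chi^2du$ stays bounded away from zero. Thus $\mu(\Gamma_0)\le c_*^2$. ■

**Proof of Proposition 3.1.** The marginal density has the form $\int\exp(-\frac12\operatorname{tr}\Lambda XX^t)\,\tau(d\Lambda)$ for a finite measure $\tau$. The estimator is $X-\bar\Lambda X$, where $\bar\Lambda=E[\Lambda\mid X]$ and $0\le\bar\Lambda\le I_p$. Differentiation gives

$$\operatorname{div}(\bar\Lambda X)=m\operatorname{tr}\bar\Lambda-E\big[\|(\Lambda-\bar\Lambda)X\|^2\mid X\big].$$

The unbiased estimate of the gain in risk over $X$ therefore satisfies

$$2\operatorname{div}(\bar\Lambda X)-\|\bar\Lambda X\|^2\le2m\operatorname{tr}\bar\Lambda-\|\bar\Lambda X\|^2\le\min\big\{2mp,\ m^2\operatorname{tr}(XX^t)^{-1}\big\}.$$

Take $\Theta=t(I_p,0)$ and let $t\to\infty$. Then $l_p\ge t/2$ outside an event of exponentially small probability, so the expected gain is $O(t^{-2})$.

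On the event $\|Z\|\le1$, all singular values lie in $[t-1,t+1]$, and hence $f_1-f_2\le4t$. By (3.6) and (3.7), the gain of $\delta^{ST}_c$ over $X$ is at least $c_1/t-O(t^{-2})$ for some $c_1>0$. Thus $\delta^{ST}_c$ has the smaller risk for all large $t$. ■
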